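# On the Blowup of Reduced SDDs under a Fixed Vtree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van den Broeck and Darwiche showed that reducing a Sentential Decision Diagram (SDD) on a fixed vtree can increase its size exponentially. Their theorem states a gap of $O(m^2)$ versus $\Omega(2^m)$ for functions of $m$ variables. We give a short proof that reads the reduced SDD off a single identity: for a congruence modulo 3, the primes are obtained by setting a Boolean variable to 0, to 1 and to 2. The proof uses no earlier lower bound. It gives size $\Omega(3^m/m^2)$, so it attains the stated bound with $m$ counting all variables, whereas the original argument gives $2^{(m-1)/2}$. We also derive that, on a fixed vtree, reduced SDDs admit no polytime conditioning, conjunction, disjunction or singleton forgetting.

## Introduction

Sentential Decision Diagrams (Darwiche 2011) generalize Ordered Binary Decision Diagrams (OBDDs) by replacing the variable order with a tree, called a vtree. On a fixed vtree, two SDDs can be conjoined or disjoined in polytime by the `Apply` function, and every Boolean function has exactly one *reduced* SDD. Van den Broeck and Darwiche (2014; 2015) showed that these advantages cannot be had together. Their main theorem says that reduction can turn an SDD of size $O(m^2)$ into one of size $\Omega(2^m)$.

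We know of two proofs of the blowup. Each takes a function already known to be hard for some vtree and adds a dummy variable at a new root. It then splits the function into easy pieces and observes that reduction reassembles them. The original proof uses a function of Xue, Choi, and Darwiche (2012). It has $m=2n+1$ variables and gives the lower bound $2^n$. This suffices for every conclusion about polytime operations, although the exponent is about half the stated one. Bova (2016) gave a shorter argument that invokes the OBDD lower bound of Bryant (1991) for the hidden weighted bit function. It gives $O(m^3)$ versus $2^{\Omega(m)}$.

Our proof needs neither a previously known hard function nor a dummy variable. Consider a linear congruence modulo 3 in which a Boolean variable $X$ has a nonzero coefficient. Once the other variables are set, the congruence demands $X=0$, $X=1$ or $X=2$. The last demand cannot be met, but an SDD must still represent that case, since its case distinctions are exhaustive. The three cases are again congruences of the same kind. Hence the reduced SDD branches three ways on each variable, and it only remains to keep the branches distinct.

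The other ingredients are standard. We keep the branches distinct with an address, as in the classical OBDD lower bound for the multiplexer (Wegener 2000), which Capelli et al. (2026) also apply to SDDs. The small SDD groups partial instantiations by a running sum; see Bova and Szeider (2017) and Kahdian et al. (2026) for related constructions. To our knowledge, the three-way branching has not been used before.

## Background

We identify $\bot$ and $\top$ with 0 and 1, and write $[C]$ for the Boolean function that is true exactly when condition $C$ holds. A function is *consistent* if it is not identically false. All congruences are modulo 3.

### The SDD Representation

A *vtree* is an ordered, full binary tree with one leaf per variable. It is *left-linear* if every right child is a leaf, and *right-linear* if every left child is a leaf.

Consider an inner vtree node with variables $\mathbf L$ on its left and $\mathbf R$ on its right. A *partition* of a function $g(\mathbf L,\mathbf R)$ is a set of *elements* $\{(p_1,s_1),\dots,(p_q,s_q)\}$ such that

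$$g=\bigvee_i p_i(\mathbf L)\wedge s_i(\mathbf R),$$

where the *primes* $p_i$ are consistent, mutually exclusive and exhaustive. It is *compressed* if the *subs* $s_i$ are distinct. There is exactly one compressed partition, since its primes must group the instantiations of $\mathbf L$ by the subfunction they leave on $\mathbf R$.

An SDD for a vtree is a constant, a literal, or a *decision node*. A decision node is a partition at some vtree node, whose primes and subs are SDDs for that node's left and right subtrees. Nodes may be shared. The *size* of an SDD is the total number of elements in its decision nodes.

### Reduced SDDs

The *reduced* SDD of $g$ is the canonical form of Darwiche (2011). It is obtained by taking the compressed partition of $g$ at the root and representing its primes and subs recursively. Equal nodes are shared, and nodes of the form $\{(\top,\alpha)\}$ or $\{(\alpha,\top),(\neg\alpha,\bot)\}$ are *trimmed*, that is, replaced by $\alpha$. We use only the following immediate consequence.

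> $(\ast)$ Unless the compressed partition of $g$ has one of these two forms, it is the top node of the reduced SDD of $g$. That SDD then contains the reduced SDD of each prime.

## The Cost of Reduction

We now prove the main theorem of Van den Broeck and Darwiche, with a larger lower bound.

**Theorem 1.** *For every $m\ge 6$, there are a Boolean function $f_m$ of $m$ variables and a left-linear vtree $T_m$ such that, on $T_m$, some SDD of $f_m$ has size less than $32m^2$, while the reduced SDD of $f_m$ has size at least $3^m/(81m^2)$. In particular, these sizes are $O(m^2)$ and $\Omega(2^m)$.*

*Proof.* Let $k=\lceil\log_2 m\rceil$ and $n=m-k-2$, so that $1\le n<2^k<2m$. Let $T_m$ be the left-linear vtree whose leaves, from left to right, are

$$Y_1,\dots,Y_k,\;U,\;V,\;X_1,\dots,X_n .$$

The variables $Y_1,\dots,Y_k$ encode an *address* $J\in\{1,\dots,2^k\}$. With the convention that $X_j=0$ for $j>n$, define

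$$f_m=[\,U+V+X_1+\dots+X_n+X_J\equiv 0\,]. \tag{1}$$

*The reduced SDD is large.* An *$i$-instance* is a function obtained from (1) by replacing $X_{i+1},\dots,X_n$ with numbers from $\{0,1,2\}$, also in the term $X_J$. Every instance is consistent, because $U+V$ takes all three residues.

Let $g$ be an $i$-instance with $i\ge1$, and let $g_0,g_1,g_2$ result from also replacing $X_i$ with $0,1,2$. The coefficient of $X_i$ is 2 if $J=i$ and 1 otherwise, so it is always invertible modulo 3. Each instantiation of the variables before $X_i$ therefore satisfies exactly one of $g_0,g_1,g_2$. Hence the compressed partition of $g$ at the parent of leaf $X_i$ is

$$\{(g_0,\neg X_i),\;(g_1,X_i),\;(g_2,\bot)\}. \tag{2}$$

Starting from $f_m$ and applying $(\ast)$ for $i=n,\dots,1$, we find that every $0$-instance is a prime in the reduced SDD of $f_m$.

Now consider the $3^{n-1}$ vectors $(x_1,\dots,x_n)\in\{0,1,2\}^n$ whose sum is divisible by 3. The $0$-instance of such a vector is $[U+V+x_J\equiv0]$, from which we recover each $x_j$ by setting $J=j$. These primes are therefore distinct. Since $3^k\le 3m^2$, the size is at least

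$$3^{n-1}=3^{m-k-3}\ge \frac{3^m}{81m^2}.$$

*Some SDD is small.* Fix an address $j$ and read the variables from left to right, keeping one of four states. The state is *off* if the values read so far contradict $J=j$. Otherwise it is the residue of $U+V+X_1+\dots+X_n+X_j$, with unread variables counted as 0. A *$(j,t)$-cell* is a function saying that the first $t$ variables lead to a given state.

The $(j,1)$-cells are literals or constants. For $t>1$, the state is determined by the previous state and the $t$-th variable. Each $(j,t)$-cell is thus a decision node whose primes are the consistent $(j,t-1)$-cells and whose subs are literals or constants. This takes at most 16 elements for each pair $(j,t)$.

At the root, take as primes the consistent $(j,m-1)$-cells other than *off*, for all $j$. They are mutually exclusive and exhaustive, and on each of them $f_m$ is a function of $X_n$ alone. This gives an SDD for $f_m$ of size at most $2^k(16(m-2)+3)<32m^2$. $\square$

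The same function shows that a single transformation can blow up an SDD that is already reduced.

**Theorem 2.** *For infinitely many $N$, there are a function $h$ of $N$ variables, a variable $W$ and a vtree on which the reduced SDD of $h$ has size $O(N^2)$, while the reduced SDDs of*

$$h|\neg W,\qquad h\wedge\neg W,\qquad h\vee W,\qquad \exists W.\,h$$

*all have size $\Omega(2^N)$.*

We prove this in the appendix. Conditioning, bounded conjunction, bounded disjunction and singleton forgetting therefore have no polytime algorithm when the output must be reduced and on the same vtree. In particular, neither does `Apply`. These are the four consequences that Van den Broeck and Darwiche draw from their construction. They state them with inputs of linear size. Our inputs have quadratic size, which suffices for the same conclusions.

## One Wide Node or Many Narrow Ones?

The original proof exhibits one decision node with exponentially many elements. Ours exhibits exponentially many nodes with three elements each. We now show how far the first approach can go.

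The original argument becomes shorter and tighter if its function is replaced by the multiplexer $X_J$, with $k\ge1$ address variables $\mathbf Y$ and $n=2^k$ data variables $\mathbf X$. Use the vtree $((\mathbf X,\mathbf Y),Z)$, where $Z$ is a dummy variable and the subtree on $\mathbf Y$ is right-linear. There are $m=n+k+1$ variables.

- The $2n$ nodes $\{(\ell,[J=j]),(\neg\ell,\bot)\}$, with $\ell\in\{X_j,\neg X_j\}$, are the primes of a root partition with constant subs. The terms $[J=j]$ share their suffixes, so this SDD has size $O(m)$.
- Each instantiation of $\mathbf X$ is the truth table of the subfunction it leaves on $\mathbf Y$. The reduced SDD therefore has a node with $2^n\ge 2^m/(2m)$ elements.

No single node can do better by more than a constant factor. A compressed partition with $a$ variables on the left and $b$ on the right, where $a+b\le m$, has at most $\min(2^a,2^{2^b})$ elements. If $2^b\le m/2$, this is at most $2^{m/2}$. Otherwise it is less than $2^{m+1}/m$. Summing the same estimate over levels shows that reduced OBDDs also have size $O(2^m/m)$.

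Thus neither one wide node nor an OBDD lower bound can give $\Omega(2^m)$ on $m$ variables. Partition (2) gets past this limit through its third prime, which corresponds to no Boolean value of $X_i$.

## Conclusions

The blowup of reduced SDDs follows from one three-element partition and a four-state scan of the variables. The proof also shows that a reduced SDD can be exponentially larger than the truth table of its function, even when an unreduced SDD on the same vtree has quadratic size. As in the original theorem, the vtree is fixed throughout. Our results do not separate reduced from unreduced SDDs when each may choose its own vtree.

## Appendix: Transformations on Reduced SDDs

*Proof of Theorem 2.* We use fresh variables to keep subs distinct, a device from the appendix of Van den Broeck and Darwiche (2014) that also appears in Bova (2016).

Write $f=f_m$. Add a variable $W$ and $k$ variables that encode a second address $J'$, so that $N=m+k+1$. The vtree has $T_m$ as its left subtree and a right-linear vtree on the new variables as its right subtree. Define

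$$h=f\oplus\bigl(W\wedge[J=J']\bigr).$$

Let $s_j=W\wedge[J'=j]$. The compressed partition of $h$ at the root consists of the elements

$$([J=j]\wedge\neg f,\;s_j)\quad\text{and}\quad([J=j]\wedge f,\;\neg s_j),\qquad j=1,\dots,2^k .$$

Indeed, the primes are consistent because $U+V$ takes every residue, and the subs are distinct. Each sub is a term or a clause, and has a reduced SDD of size $O(k)$.

Each prime is a disjunction of $(j,m)$-cells for one $j$. For $t>1$, a disjunction of $(j,t)$-cells has a partition whose primes are the consistent $(j,t-1)$-cells. Its compressed partition therefore has at most four elements, and the primes are disjunctions of $(j,t-1)$-cells. There are at most 16 disjunctions for each pair $(j,t)$, so the reduced SDDs of all the primes have at most $64m2^k$ elements in total. Hence the reduced SDD of $h$ has size $O(N^2)$.

For the lower bounds, note first that $h|\neg W=f$, whose reduced SDD is that of Theorem 1 once the new root is trimmed. The other three functions have the following compressed partitions at the root:

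$$
\begin{aligned}
h\wedge\neg W&=f\wedge\neg W: &&\{(f,\neg W),\,(\neg f,\bot)\},\\
h\vee W&=f\vee W: &&\{(f,\top),\,(\neg f,W)\},\\
\exists W.\,h&=f\vee[J=J']: &&\{(f,\top)\}\cup\{([J=j]\wedge\neg f,\,[J'=j]) : 1\le j\le 2^k\}.
\end{aligned}
$$

None of these can be trimmed, and each has $f$ as a prime. By $(\ast)$ and Theorem 1, all four reduced SDDs have size at least $3^m/(81m^2)$. This is $\Omega(2^N)$, since $2^N<4m\,2^m$. $\square$
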